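# Compressed Sensing at Linear Sparsity for Locally Well-Conditioned Matrices and Random Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be any real $k\times n$ matrix with $\|A\|\le 1$. Suppose that every set of $\mathrm{polylog}(n)$ columns has smallest singular value at least a constant $\lambda$. We prove that there is a constant $c>0$, depending only on $\lambda$, such that with high probability over a random set $S$ of at most $cn$ coordinates, $L_1$-minimization recovers every signal supported in $S$. The recovery is stable under noise. The matrix need not be random or incoherent, and the signal values may be chosen after $S$ is drawn. The result becomes false if $\mathrm{polylog}(n)$ is replaced by $o(\log n)$. Under the same assumptions, and for any regularization parameter above a threshold proportional to the noise, a working set method with continuation solves the Lasso exactly. Each call of the solver uses $O(s(n/s)^\gamma)$ variables, where $s=|S|$ and $\gamma>0$ is an arbitrarily small constant on which $c$ then also depends.

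## 1 Introduction

In compressed sensing, a signal $z\in\mathbb R^n$ with $s$ non-zeros is observed as $b=Az+\nu$, where $A\in\mathbb R^{k\times n}$ and $\nu$ is noise. One usually estimates $z$ by minimizing $\|x\|_1$ subject to a bound on $\|Ax-b\|$, or by solving the Lasso
$$\min_{x\in\mathbb R^n}F_\eta(x),\qquad F_\eta(x)=\tfrac12\|Ax-b\|^2+\eta\|x\|_1. \tag{1}$$

Cheng and Wong [8] solve (1) with a dynamic working set method, DWS. Their analysis allows any matrix with $\|A\|\le1$, and their bound on the working set size grows like $1/\varepsilon$ for an additive error $\varepsilon/\eta^2$. Their experiments use a random matrix and a random support occupying a constant fraction of the coordinates. There the working sets stay within a constant factor of $s$.

The usual explanation for the success of $L_1$-minimization at such densities is the restricted isometry property (RIP), which controls all sets of $\Theta(s)$ columns. We ask how much must be added to $\|A\|\le1$ when the matrix is fixed and only the support is random. We show that it suffices to control sets of polylogarithmic size.

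**Related work.** The *coherence* of a matrix is the largest absolute cosine between two of its columns. For a fixed matrix with orthonormal rows, equal column norms and coherence $O(1/\log n)$, a signal with random support and random signs can be recovered when $s=O(k/\log n)$; see Tropp [20] and Candès and Plan [4]. Candès and Romberg [5] obtained a bound of this order for the union of spikes and sinusoids. These bounds exclude constant densities. To our knowledge, the factor $\log n$ has not been removed for general incoherent matrices.

Constant densities have been reached in several more special settings.

- Dimakis, Smarandache and Vontobel [11], building on Arora, Daskalakis and Steurer [1], treat sparse 0/1 matrices of logarithmic girth. This is the closest result in spirit, because girth is also a local condition.
- Chen et al. [7] treat randomly subsampled unitary matrices.
- Dudeja, Sen and Lu [12] determine the asymptotic error of regularized least squares for nearly deterministic matrices that satisfy sign symmetry and entrywise conditions.
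- The random paving theorem of Bourgain and Tzafriri [3] controls the norm of a random submatrix when all entries are small. It does not control the columns outside the support.

For arbitrary matrices and random supports, Chandrasekaran, Meka and Stavropoulos [6] achieve small prediction error in polynomial time with roughly $s^4$ observations. Their algorithm does not identify the signal.

**Our contributions.** Call $A$ *$(m,\lambda,\kappa)$-regular* if $\|A\|\le 1$ and
$$\lambda\|x\|\le\|Ax\|\le\kappa\lambda\|x\|\quad\text{for every $x$ with at most $m$ non-zeros.}$$
The upper bound is automatic for $\kappa=1/\lambda$. We keep $\kappa$ separate to obtain a good dependence on $\lambda$.

Fix $\kappa\ge 1$ and $\gamma\in(0,1/2]$. Let $A$ be $(m,\lambda,\kappa)$-regular with $m\ge\ln^{18}n+(2/\lambda)^C$, and let $S$ be a uniformly random set of $s\le c\lambda^{2+\gamma}n$ coordinates. Here $c$ and $C$ depend only on $\kappa$ and $\gamma$. Theorem 1 shows that with probability at least $1-n^{-10}$,
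$$\|h_S\|_1\le\tfrac15\|h\|_1+\Gamma\|Ah\|\quad\text{for all }h\in\mathbb R^n,\qquad \Gamma=4\lambda^{-2}\sqrt{s\,(n/s)^\gamma}. \tag{2}$$
This is a robust null space property on $S$. It gives stable recovery of all signals supported in $S$. For constant $\lambda$, the sparsity is linear in $n$.

For matrices with orthonormal rows, equal column norms and sufficiently small coherence, Corollary 1 allows $s$ of order $k/\mathrm{polylog}(en/k)$, with no factor $\log n$ and no assumption on the signs.

Theorem 2 shows that under (2), a working set method with continuation never frees more than $148\Gamma^2$ variables at a time. It requires $\mathrm{supp}(z)\subseteq S$ and $\eta\ge\|\nu\|/\Gamma$. The bound does not depend on the accuracy.

A regular matrix may have many sparse vectors in or near its kernel. Our main step shows that their supports can be guessed cheaply. Roughly, if such a vector has $t$ large coordinates, they lie in one of $e^{\varepsilon t}$ fixed sets of size $O(t)$. A random support meets each of these sets in few places.

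The use of small fingerprints to index such sets comes from the container method [2, 18]. Our fingerprints are produced by Maurey's sampling argument, which Rudelson and Vershynin [17] used to prove RIP. We apply it repeatedly, so that the sets found in one round make the next fingerprint cheaper to describe.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $A^t$ for the transpose, and $e_j$ for the $j$-th coordinate vector. The vector $h_S$ agrees with $h$ on $S$ and is zero elsewhere. Let $f(x)=\frac12\|Ax-b\|^2$. As in [8], the *weight* of $j$ at $x$ is $|(\nabla f(x))_j|$, and a *heaviest* coordinate is one of largest weight.

## 2 The working set algorithm

Algorithm 1 uses the basic step of DWS. It keeps the current support, frees some variables that violate optimality, and drops the rest. Any rule for the number of freed variables is allowed, including the dynamic rule of [8].

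We combine this step with *continuation*: the parameter $\zeta$ is halved until it reaches $\eta$. Continuation is standard [13], and Xiao and Zhang [21] showed that it keeps proximal gradient iterates sparse under restricted eigenvalue conditions. One pass of the outer loop is called a *phase*.

**Algorithm 1** (input: $A$, $b$, and $0<\eta<\|A^tb\|_\infty$)

1. $x\gets0$; $\zeta\gets\|A^tb\|_\infty$
2. **while** $\zeta>\eta$ **do**
3. &emsp; $\zeta\gets\max\{\zeta/2,\eta\}$
4. &emsp; **repeat**
5. &emsp;&emsp; $E\gets\{j:|(\nabla f(x))_j|>\zeta\}$
6. &emsp;&emsp; choose $E'\subseteq E$, containing a heaviest coordinate if $E\ne\emptyset$
7. &emsp;&emsp; $W\gets\mathrm{supp}(x)\cup E'$
8. &emsp;&emsp; $x\gets$ a minimizer of $F_\zeta$ among the vectors supported in $W$
9. &emsp; **until** $\|\nabla f(x)\|_\infty\le\frac{21}{20}\zeta$
10. **return** $x$

Line 8 is a call of the solver. The algorithm does not need to know $s$, $m$, $\lambda$ or $\kappa$.

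## 3 Theoretical analysis

Throughout, $A$ is $(m,\lambda,\kappa)$-regular, $\gamma\in(0,1/2]$, and hidden constants depend only on $\kappa$ and $\gamma$. Define
$$R=\lambda^{-2}\ge1,\qquad H=A^tA/(\kappa\lambda)^2 .$$
Then $\|H\|\le R$, and every principal submatrix of $H$ of order at most $m$ has its eigenvalues in $[\kappa^{-2},1]$.

Lemma 1 gives an entrywise approximate inverse of $H$. Such inverses are used in [14, 15]. We also need a bound on the operator norm that does not involve $n$. The proof is in Appendix A.

**Lemma 1.** *Let $0<\mu\le1/2$, $D=\lceil\kappa^2\ln(2/\mu)\rceil$ and $m_1=\lceil4(D+1)^2/\mu^2\rceil$. If $m\ge2m_1^2$, there is a matrix $X\in\mathbb R^{n\times n}$ such that every entry of $I-X^tH$ has magnitude at most $\mu$, and*
$$\|X\|\le\beta(\mu):=(2m_1)^{D+1}.$$
*In particular, $\ln\beta(\mu)=O(\ln^2(1/\mu))$.*

We measure a vector with a function that discounts coordinates whose magnitude is far from 1. Let $\varphi(0)=0$ and
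$$\varphi(a)=\frac{|a|}{(1+|\ln|a||)^2},\qquad\Phi(h)=\sum_j\varphi(h_j).$$
The substitution $v=\ln(|a|/\tau)$ gives $\int_0^\infty\varphi(a/\tau)\,d\tau=2|a|$. Therefore
$$\int_0^\infty\Phi(h/\tau)\,d\tau=2\|h\|_1. \tag{3}$$
For $t>0$, define
$$K_t=\bigl\{h:\ \Phi(h)\le t,\ \ R^2\|Ah\|^2\le t\,(tR/n)^\gamma\bigr\},\qquad L(h)=\{j:|h_j|\ge1\}.$$
The sets $K_t$ increase with $t$.

**Lemma 2.** *Let $h\in K_t$, $0<\theta\le e^{-3}$ and $\omega=(1+\ln(1/\theta))^2$.*

*(i) $|L(h)|\le\frac32t$, and at most $76t$ coordinates satisfy $|h_j|\ge\frac18$.*

*(ii) $h/\theta\in K_{t/\theta^2}$.*

*(iii) $\sum_{|h_j|<\theta}h_j^2\le4\sqrt\theta\,t$.*

*(iv) If $\theta\le\mu\le e^{-3}$, then $\sum_{|h_j|\ge\theta}\min\{\mu|h_j|,\sqrt{\mu|h_j|}\}\le\mu\omega t$.*

*Proof.* Consider (i). The function $\varphi$ increases on $(0,1]$, and $\varphi(1/8)>1/76$. Its minimum on $[1,\infty)$ is $e/4>2/3$.

Consider (ii). We have $1+|\ln|a||\le(1+|\ln|a/\theta||)\sqrt\omega$ and $\omega\le1/\theta$. So $\varphi(a/\theta)\le\varphi(a)/\theta^2$. The condition on $\|Ah\|$ is immediate.

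Consider (iii). For $0<a\le1$ we have $\sqrt a\,(1+\ln(1/a))^2\le4$. Thus $a^2\le4\sqrt\theta\,\varphi(a)$ whenever $|a|<\theta$.

Consider (iv). If $\theta\le|a|\le1/\mu$, then $|a|\le\omega\varphi(a)$. The function $\sqrt a/(1+\ln a)^2$ increases for $a\ge e^3$. So if $|a|\ge1/\mu$, then $\varphi(a)\ge\sqrt{|a|/\mu}\,/\omega$, that is, $\sqrt{\mu|a|}\le\mu\omega\varphi(a)$. Sum over the coordinates. ∎

An *$(\varepsilon,\Lambda)$-system* assigns to every $t>0$ a family of at most $e^{\varepsilon t}$ subsets of $[n]$, called *containers*. Each container has size at most $\Lambda t$, and for every $h\in K_t$, some container includes $L(h)$. There is a trivial $(0,2n)$-system: use $\{[n]\}$ for $t\ge1/2$, and $\{\emptyset\}$ otherwise.

For $u\ge1$, define
$$\Lambda(u)=R\,\bigl(e^u\beta(e^{-4u})\bigr)^{7/\gamma},\qquad\psi(u)=8\ln R+u^3.$$
Let $P(u)$ be the statement that an $(e^{-u},\Lambda(u))$-system exists. Let $u_*$ be a sufficiently large constant, and put
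$$u_0=\max\{u_*,\,20\ln\ln(eR)\}.$$
For all $u\ge u_0$, we then have
$$\ln R\le e^{u/20},\quad\Lambda(u)\le Re^{u^3},\quad\psi(u)\le9e^{u/20},\quad\psi(u)\le\psi(\psi(u))\le e^{u/4}. \tag{4}$$

The next lemma is the main step. It makes the containers much smaller and allows more of them.

**Lemma 3.** *Let $u\ge u_0$ and $m\ge e^{17u}$. Then $P(u)$ holds in each of the following cases.*

*(a) $e^u\ge\ln(2n)$.*

*(b) $P(u')$ holds for some $u'$ with $\psi(u)\le u'\le e^{u/4}$.*

*Proof.* Set
$$\varepsilon=e^{-u},\quad\mu=\varepsilon^4,\quad\beta=\beta(\mu),\quad\theta=\Bigl(\frac{\mu}{128\beta^2R^2}\Bigr)^2,\quad\omega=\Bigl(1+\ln\frac1\theta\Bigr)^2,\quad N=\Bigl\lceil\frac1\varepsilon\Bigr\rceil.$$
We have $2\ln(1/\theta)=8\ln R+O(u^2)$. Since $u_*$ is large, this and (4) give
$$e^{-\psi(u)}\le\varepsilon\theta^2/3,\qquad\omega\le1/(72\varepsilon),\qquad(42/43)^N\le\mu. \tag{5}$$

In both cases there is an $(\varepsilon',\Lambda')$-system with
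$$\varepsilon'\le\varepsilon\theta^2/3,\qquad\Lambda'\le e^{1/\varepsilon}. \tag{6}$$
In case (a), take the trivial system. In case (b), use (5) and $\ln\Lambda(u')\le e^{u/20}+e^{3u/4}\le e^u$. We call it the *old* system.

Fix $t>0$. If $(tR/n)^\gamma>\mu/(8\beta^2)$, then $n<R(8\beta^2/\mu)^{1/\gamma}t\le\Lambda(u)t$, and the single container $[n]$ suffices. So assume that
$$(tR/n)^\gamma\le\mu/(8\beta^2). \tag{7}$$

Lemma 1 applies because $2m_1^2=O(u^4e^{16u})\le m$. Let $Q=I-X^tH$. Since $\|He_i\|^2\le\|H\|H_{ii}\le R$, we have
$$|Q_{ji}|\le\mu,\qquad\|Qe_i\|^2\le4\beta^2R,\qquad\|Q\|\le2\beta R,\qquad\|h-Qh\|\le\beta R\|Ah\|. \tag{8}$$

Take any $h\in K_t$. Write $h=h'+h''$, where $h'$ keeps the coordinates of magnitude at least $\theta$. By (7), (8) and Lemma 2(iii),
$$\|h-Qh'\|^2\le2\|h-Qh\|^2+2\|Qh''\|^2\le\frac{\mu t}4+32\beta^2R^2\sqrt\theta\,t=\frac{\mu t}2. \tag{9}$$
By Lemma 2(ii), $\mathrm{supp}(h')=L(h/\theta)$ lies in an old container $J'$ for the parameter $t/\theta^2$. By (6), there are at most $e^{\varepsilon t/3}$ choices of $J'$, and $|J'|\le e^{1/\varepsilon}t/\theta^2$.

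*Sampling.* Round each coordinate of $\mu h'$ up or down to an integer, independently and without bias. Call the result $q$. It is supported in $J'$. Both $\mathbb E\sqrt{|q_i|}$ and $\mathrm{Var}(q_i)$ are at most $\min\{\mu|h_i'|,\sqrt{\mu|h_i'|}\}$. Indeed, $|q_i|\in\{0,1\}$ if $\mu|h'_i|\le1$. Otherwise, use Jensen's inequality and $\mathrm{Var}(q_i)\le1$.

Let $y=Qq/\mu$, so that $\mathbb Ey=Qh'$. By Lemma 2(iv), (8) and (9),
$$\mathbb E\sum_i\sqrt{|q_i|}\le\mu\omega t,\qquad\mathbb E\|y-h\|^2\le\frac{\mu t}2+\frac{4\beta^2R\omega t}{\mu}\le\frac{5\beta^2R\omega t}\mu. \tag{10}$$

Call $j\in L(h)$ *visible* if $|(Qh')_j|\ge1/2$. By (9), at most $2\mu t$ elements of $L(h)$ are not visible.

Let $j$ be visible, and let $a$ and $v$ be the mean and variance of $y_j$. Then $y_j-a$ is a sum of independent centered terms. Each has magnitude at most 1, because $|Q_{ji}|\le\mu$. Hence $\mathbb E(y_j-a)^4\le3v^2+v$. Since $4a^2\ge1$,
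$$\mathbb Ey_j^4\le8(a^4+3v^2+4a^2v)\le24\,(\mathbb Ey_j^2)^2 .$$
The Paley–Zygmund inequality gives
$$\Pr\bigl[|y_j|\ge\tfrac14\bigr]\ge\Pr\bigl[y_j^2\ge\tfrac14\mathbb Ey_j^2\bigr]\ge\frac{9}{16\cdot24}>\frac1{43}.$$

*The new container.* Take $N$ independent copies $q^1,\dots,q^N$ of $q$, and let $y^l=Qq^l/\mu$. Define
$$J_1=\{j:|y^l_j|\ge\tfrac14\text{ for some }l\},\qquad J_0=L(h)\setminus J_1,\qquad J=J_0\cup J_1.$$
Clearly $L(h)\subseteq J$. By (5) and Lemma 2(i), $\mathbb E|J_0|\le2\mu t+\frac32\mu t\le4\mu t$.

Apply Markov's inequality twice, each time with a factor 3, using (10) and (5). It shows that some outcome satisfies both
$$|J_0|+\sum_{l,i}\sqrt{|q^l_i|}\le6N\mu\omega t\le\frac{\varepsilon^2t}6\quad\text{and}\quad\sum_l\|y^l-h\|^2\le\frac{15N\beta^2R\omega t}\mu. \tag{11}$$
Fix such an outcome, and take $J$ as the container for $h$.

Every $j\in J$ satisfies $|h_j|\ge1/8$, or $|y^l_j-h_j|\ge1/8$ for some $l$. Therefore
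$$|J|\le76t+\frac{960N\beta^2R\omega t}\mu\le28\beta^2R\varepsilon^{-6}t\le\Lambda(u)t .$$

*Counting.* The set $J$ is determined by the indicator vector of $J_0$ together with $q^1,\dots,q^N$. Given $J'$, these form an integer vector $g$ with $U=(N+1)|J'|$ coordinates. By (11), $\sum_i\sqrt{|g_i|}\le\varepsilon^2t/6$. The number of such vectors is at most
$$\sum_{g\in\mathbb Z^U}\exp\Bigl(\frac2\varepsilon\Bigl(\frac{\varepsilon^2t}6-\sum_i\sqrt{|g_i|}\Bigr)\Bigr)\le e^{\varepsilon t/3}\bigl(1+4e^{-2/\varepsilon}\bigr)^U.$$
By (5), $\ln(1/\theta)\le\varepsilon^{-1/2}$. As $\varepsilon$ is small,
$$4Ue^{-2/\varepsilon}\le12\varepsilon^{-1}\theta^{-2}e^{-1/\varepsilon}t\le\varepsilon t/3.$$
Multiplying by the number of choices of $J'$ leaves at most $e^{\varepsilon t}$ containers. ∎

**Lemma 4.** *Suppose that $m\ge\ln^{18}n+(2/\lambda)^C$, where $C$ and $n$ are sufficiently large in terms of $\kappa$ and $\gamma$.*

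*(i) $P(u_0)$ holds, and $\Lambda(u_0)=O(\lambda^{-2-\gamma})$.*

*(ii) If $t\le12\ln n$ and $h\in K_t$, then $L(h)=\emptyset$.*

*Proof.* Consider (i). The definition of $u_0$ gives $e^{u_0^3}=O(R^{\gamma/2})$. With (4), this bounds $\Lambda(u_0)$.

Let $u_1=\max\{\psi(u_0),\ln\ln(2n)\}$. Then $e^{17u_1}\le m$, so Lemma 3 is available for all $u\in[u_0,u_1]$. Case (a) gives $P(u_1)$.

Suppose that $P(u')$ holds for some $u'\in[\psi(u_0),u_1]$. If $u'\le e^{u_0/4}$, case (b) gives $P(u_0)$. Otherwise, let $u=\max\{4\ln u',\psi(u_0)\}$. Then $u'\le e^{u/4}$. We also have $\psi(u)\le u'$, by (4):

- If $u=4\ln u'$, then $\psi(u)\le e^{u/4}=u'$.
- If $u=\psi(u_0)$, then $\psi(u)\le e^{u_0/4}<u'$.

In particular $u^3\le u'$, so $\psi(u_0)\le u\le u'/2$. Case (b) gives $P(u)$. Repeating this argument reaches $P(u_0)$ in finitely many steps.

Consider (ii). We may take $t=12\ln n$. Let $\theta=(16Rt)^{-2}$ and $T=L(h/\theta)$. By Lemma 2(i) and (ii), $|T|\le\frac32\,16^4R^4t^5\le m$. By Lemma 2(iii), $\|h-h_T\|\le\lambda/2$. For large $n$,
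$$\|Ah\|^2\le t^{1+\gamma}n^{-\gamma}R^{\gamma-2}<\lambda^2/4.$$
Thus $\lambda\|h_T\|\le\|Ah_T\|\le\|Ah\|+\|h-h_T\|<\lambda$. So no coordinate of $h$ has magnitude 1 or more. ∎

**Theorem 1.** *For every $\kappa\ge1$ and $\gamma\in(0,1/2]$, there are constants $c,C>0$ with the following property. Let $A\in\mathbb R^{k\times n}$ be $(m,\lambda,\kappa)$-regular with $m\ge\ln^{18}n+(2/\lambda)^C$. Let $S$ be a uniformly random subset of $[n]$ of size $s$, where $1\le s\le c\lambda^{2+\gamma}n$. Then (2) holds with probability at least $1-n^{-10}$.*

*When (2) holds, take any $z\in\mathbb R^n$ and any $b$ with $\|b-Az\|\le\sigma$. Every minimizer $\hat x$ of $\|x\|_1$ subject to $\|Ax-b\|\le\sigma$ satisfies*
$$\|\hat x-z\|_1\le4\|z-z_S\|_1+7\Gamma\sigma .$$
*In particular, $\hat x=z$ if $\sigma=0$ and $\mathrm{supp}(z)\subseteq S$.*

*Proof.* Since $n\ge1/c$, a small $c$ makes $n$ large enough for Lemma 4. Let $p=s/n$. By Lemma 4(i), a small $c$ also ensures that
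$$p\,\Lambda(u_0)\,e^{60}\le1. \tag{12}$$

Every $T\subseteq[n]$ satisfies $\Pr[T\subseteq S]\le p^{|T|}$. Let $J$ be a container for the parameter $t$. Expanding the product gives
$$\mathbb E\,e^{60|S\cap J|}=\mathbb E\prod_{j\in J}\bigl(1+(e^{60}-1)\mathbf 1_{j\in S}\bigr)\le(1+pe^{60})^{|J|}\le e^t .$$
Hence $\Pr[|S\cap J|\ge t/20]\le e^{-2t}$. There are at most $e^t$ containers for $t$. A union bound over all of them, and over all integers $t\ge12\ln n$, gives a failure probability at most $2n^{-12}\le n^{-10}$.

Assume that there is no failure. Use Lemma 4(ii) when $t\le12\ln n$, and round $t$ up otherwise. We obtain
$$|S\cap L(h)|\le t/10\qquad\text{for all }t>0\text{ and all }h\in K_t. \tag{13}$$

Take any $h\ne0$. For $\tau>0$, define
$$\tau_0=R\|Ah\|\,(n/s)^{\gamma/2}s^{-1/2},\qquad t_1(\tau)=s\,(\tau_0/\tau)^{2/(1+\gamma)}.$$
Then $R^2\|Ah\|^2/\tau^2=t_1(\tau)^{1+\gamma}n^{-\gamma}$. As $R\ge1$, the vector $h/\tau$ belongs to $K_t$ for $t=\Phi(h/\tau)+t_1(\tau)$. By (13) and $|S|=s$,
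$$|\{j\in S:|h_j|\ge\tau\}|\le\tfrac1{10}\Phi(h/\tau)+\min\{s,t_1(\tau)\}.$$
Integrate over $\tau$ and use (3):
$$\|h_S\|_1\le\tfrac15\|h\|_1+\frac{2s\tau_0}{1-\gamma}\le\tfrac15\|h\|_1+\Gamma\|Ah\| .$$
This proves (2).

For the second claim, let $h=\hat x-z$. Then $\|Ah\|\le2\sigma$, and
$$0\ge\|\hat x\|_1-\|z\|_1\ge\|h\|_1-2\|h_S\|_1-2\|z-z_S\|_1\ge\tfrac35\|h\|_1-4\Gamma\sigma-2\|z-z_S\|_1 .$$
Rearranging completes the proof. ∎

**Corollary 1.** *There are absolute constants $c,C>0$ with the following property. Let $A\in\mathbb R^{k\times n}$ have orthonormal rows, equal column norms, and coherence at most $1/(2m)$, where $m=\ln^{18}n+(8n/k)^C$. Then the conclusions of Theorem 1 hold, with $\lambda^2=k/(2n)$ and $\gamma=1/2$, for*
$$1\le s\le\frac{ck}{\ln^C(en/k)}.$$

*Proof.* Every column has squared norm $k/n$. By Gershgorin's theorem, $A$ is $(m,\lambda,\sqrt3)$-regular.

Take $X=\frac32I$. Then $X^tH$ is the Gram matrix of the normalized columns. So the entries of $I-X^tH$ have magnitude at most $1/(2m)$, which is at most $e^{-4u}$ whenever $m\ge e^{17u}$. We can therefore use this $X$ in place of Lemma 1, with $\beta=2$ throughout.

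Now $\Lambda(u_0)=R(2e^{u_0})^{14}=O(R\ln^{280}(eR))$. So (12) holds for the stated range of $s$, and the rest of the proof is unchanged. ∎

We now bound the working sets of Algorithm 1.

**Theorem 2.** *Suppose that $\|A\|\le1$ and that (2) holds for $S$. Let $b=Az+\nu$, where $\mathrm{supp}(z)\subseteq S$ and $\|\nu\|\le\eta\Gamma$.*

*(i) Every working set of Algorithm 1 has at most $148\Gamma^2=O(\lambda^{-4}s(n/s)^\gamma)$ elements.*

*(ii) The algorithm calls the solver $O(\Gamma^2\lceil\log_2(\|A^tb\|_\infty/\eta)\rceil)$ times, and its output satisfies $\|x-z\|_1\le13\eta\Gamma^2$.*

*(iii) If the last phase is continued until $E=\emptyset$, it reaches an exact minimizer of $F_\eta$ after finitely many further calls. The size bound in (i) and the error bound in (ii) still hold.*

*Proof.* Take any $x$ and any $\zeta\ge\eta$. Let $h=x-z$, $\rho=\|Ax-b\|$ and $\Delta=F_\zeta(x)-F_\zeta(z)$. Since $\|Ah\|\le\rho+\zeta\Gamma$, inequality (2) gives
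$$\|x\|_1-\|z\|_1\ge\|h\|_1-2\|h_S\|_1\ge\tfrac35\|h\|_1-2\Gamma(\rho+\zeta\Gamma).$$
Also, $f(z)\le\frac12\zeta^2\Gamma^2$ and $2\zeta\Gamma\rho\le\frac14\rho^2+4\zeta^2\Gamma^2$. It follows that
$$\tfrac14\rho^2+\tfrac35\zeta\|h\|_1\le\Delta+7\zeta^2\Gamma^2. \tag{14}$$

At the end of a phase, $x$ is optimal on $W$ and all weights are at most $\frac{21}{20}\zeta$. So $F_\zeta$ has a subgradient at $x$ with $L_\infty$-norm at most $\zeta/20$. This also holds after line 1. By convexity, $\Delta\le\zeta\|h\|_1/20$. Substituting into (14) yields
$$\|h\|_1\le13\zeta\Gamma^2,\qquad\Delta\le\zeta^2\Gamma^2. \tag{15}$$
This proves the error bound.

When $\zeta$ is lowered to $\zeta'\ge\zeta/2$, the value of $\Delta$ increases by at most $\zeta\|h\|_1/2$. By (15), it becomes at most $\frac{15}2\zeta^2\Gamma^2\le30\zeta'^2\Gamma^2$. No call increases the objective, because $W\supseteq\mathrm{supp}(x)$. Hence $\Delta\le30\zeta^2\Gamma^2$ throughout each phase, with $\zeta$ denoting the current parameter. By (14), $\rho^2\le148\zeta^2\Gamma^2$.

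In line 7, every element of $W$ has weight at least $\zeta$. This is clear for $E'$. An element of $\mathrm{supp}(x)$ has weight equal to the parameter used in the call that produced $x$. Since $\|A\|\le1$,
$$|W|\,\zeta^2\le\|\nabla f(x)\|^2\le\rho^2\le148\zeta^2\Gamma^2.$$
This proves (i).

Before each call other than the first in a phase, $W$ contains a coordinate $j$ of weight greater than $\frac{21}{20}\zeta$, and $x_j=0$. The $j$-th column has norm at most 1, so changing $x_j$ alone can lower $F_\zeta$ by $\frac12(\zeta/20)^2$. By (14), $\Delta\ge-7\zeta^2\Gamma^2$. Therefore each phase makes $O(\Gamma^2)$ calls, which proves (ii).

For (iii), each further call strictly lowers $F_\eta$ while $E\ne\emptyset$. So no working set is repeated. When $E=\emptyset$, zero is a subgradient of $F_\eta$ at $x$. The arguments for (i) and (15) apply unchanged. ∎

*Remark 1.* The order $m$ cannot be $o(\log n)$. Let $d$ be an even divisor of $n$. Let $A$ be block diagonal, where each block has $d$ columns and $d-1$ orthonormal rows orthogonal to the all-ones vector. Then $A$ is $(d/2,1/\sqrt2,\sqrt2)$-regular. Suppose that $d=o(\log n)$ and $s=\lfloor cn\rfloor$ for a constant $c>0$. The expected number of blocks contained in $S$ tends to infinity, and these events are pairwise negatively correlated. By Chebyshev's inequality, $S$ contains a block with probability $1-o(1)$. Then $S$ supports a kernel vector, and no algorithm can recover all signals on $S$.

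*Remark 2.* Let $V$ be the orthogonal Walsh–Hadamard matrix of order $k=4^i$, and let $A=[\,I\ \ V\,]/\sqrt2$. This matrix has a kernel vector with $2\sqrt k$ non-zeros, so it has no RIP of that order. For large $k$, Corollary 1 still gives recovery on random supports of size $\Omega(k)$. Now multiply $A$ on the right by a block diagonal matrix whose blocks all equal a fixed invertible $2\times2$ matrix of norm 1. The coherence can be made any constant below 1, and Theorem 1 still gives linear sparsity.

*Remark 3.* For constant $\lambda$, the hypothesis of Theorem 1 can be checked by examining $\|A\|$ and $n^{\mathrm{polylog}(n)}$ small submatrices. The hypothesis of Corollary 1 can be checked in polynomial time. In contrast, deciding RIP of a given order is computationally hard in general [16, 19].

*Remark 4.* We have not optimized the constants or exponents. The proved density is far below the densities used in the experiments of [8], and the bound in Theorem 2(i) is informative only when $s/n$ is small. Theorem 2 also does not replace the bound in [8], which needs neither regularity nor a random support.

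## A Existence of a bounded approximate inverse

We build each column of $X$ by a few steps of iterative soft thresholding [9]. The support spreads by at most one edge per step in a graph of bounded degree. This is similar to the classical argument for the decay of inverses of band matrices [10].

*Proof of Lemma 1.* Fix $j$. Let $x^0=0$, and define
$$v^d=(I-H)x^d+e_j,\qquad x^{d+1}_i=\mathrm{sign}(v^d_i)\max\{|v^d_i|-\mu/2,\,0\}.$$
Let $x^D$ be the $j$-th column of $X$. We will use the fact that if $\mathrm{supp}(x)\subseteq T$ and $|T|\le m$, then
$$\|((I-H)x)_T\|\le(1-\kappa^{-2})\|x\|. \tag{16}$$

*Sparsity.* We claim that $\|x^d\|\le d$ and $|\mathrm{supp}(x^d)|\le m_1$ for all $d\le D+1$. Suppose that this holds for some $d\le D$. Take any set $T'$ of at most $m_1+1$ coordinates. Applying (16) to $T'\cup\mathrm{supp}(x^d)$ gives $\|v^d_{T'}\|\le d+1$. Since $(m_1+1)\mu^2/4>(D+1)^2$, at most $m_1$ entries of $v^d$ exceed $\mu/2$ in magnitude. Both claims follow for $d+1$.

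*Accuracy.* Let $1\le d\le D$, and let $T$ be the union of the supports of $x^{d-1}$, $x^d$ and $x^{d+1}$. Then $|T|\le3m_1\le m$. Soft thresholding is 1-Lipschitz in each coordinate, so (16) gives
$$\|x^{d+1}-x^d\|\le\|(v^d-v^{d-1})_T\|\le(1-\kappa^{-2})\|x^d-x^{d-1}\|.$$
As $\|x^1-x^0\|\le1$, we get $\|x^{D+1}-x^D\|\le e^{-D/\kappa^2}\le\mu/2$. Therefore
$$\|e_j-Hx^D\|_\infty=\|v^D-x^D\|_\infty\le\|v^D-x^{D+1}\|_\infty+\|x^{D+1}-x^D\|\le\mu .$$
This bounds the $j$-th row of $I-X^tH$.

*Operator norm.* Join two distinct indices $i$ and $i'$ by an edge if $|H_{ii'}|\ge1/m_1$. Every degree is at most $m_1^2$. Otherwise, a principal submatrix of order $m_1^2+2\le m$ would have a column of norm greater than 1.

Let $d<D$, and suppose that $i\in\mathrm{supp}(x^{d+1})$ lies outside $\mathrm{supp}(x^d)\cup\{j\}$. Then $|(Hx^d)_i|>\mu/2$. Since $\|x^d\|_1\le D\sqrt{m_1}\le m_1\mu/2$, the index $i$ has a neighbor in $\mathrm{supp}(x^d)$. So $\mathrm{supp}(x^D)$ lies within distance $D$ of $j$.

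Distance is symmetric, so each row of $X$ has at most $(m_1^2+1)^D$ non-zeros. Each column of $X$ has norm at most $D$. Applying the Cauchy–Schwarz inequality in each row gives, for every $a\in\mathbb R^n$,
$$\|Xa\|^2\le(m_1^2+1)^D\sum_{i,j}X_{ij}^2a_j^2\le(m_1^2+1)^DD^2\|a\|^2 .$$
Hence $\|X\|\le(2m_1)^{D+1}$. ∎
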